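# Zero-Shot Prediction Beyond Residual Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mehta and Harchaoui bound the error of zero-shot prediction by prompt bias plus the residual dependence between image and label given the caption. We project their predictor onto a convex set that is defined without labeled images. The resulting guarantee contains theirs and competes, with leading constant one, with the best supervised linear probe. It can be zero when their predictor is almost at chance. Under mild regularity, we compute the exact minimax error for each pair of pre-training and prompt distributions and show that a projection attains it. We also give finite-sample guarantees and the minimax rate in the number of prompts.

## 1 Introduction

The CLIP models (Radford et al., 2021) were evaluated in two ways. In *linear probing*, labeled images are used to fit a linear map on top of the pre-trained image encoder. In *zero-shot prediction* (ZSP), the user has no labeled images. An image $X$ is linked to its label $Y$ only through a caption $Z$: pre-training supplies pairs $(X,Z)$, and prompting supplies pairs $(Y,Z)$.

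Mehta and Harchaoui (2025) model ZSP by an *indirect predictor* $\eta_\rho$, which averages the label suggested by the prompts over the likely captions of an image. Their main result compares it with the supervised Bayes predictor $\eta_\star$. For labels bounded by one, their Theorem 1, with the constants of their Appendix C, reads

$$
\|\eta_\rho-\eta_\star\|^2\le 2\,(\text{prompt bias})+2\,\mathbb E[I(X;Y|Z)]. \tag{1}
$$

The last term, the *residual dependence*, is a conditional $\chi^2$-information. Neither more pre-training data nor better prompts reduce it.

This term is large in an important case. Suppose that the image determines a binary label and that each caption leaves some doubt about it. Then $\mathbb E[I(X;Y|Z)]=1$, and (1) is weaker than the guarantee of the constant predictor zero. The indirect predictor itself can be almost at chance (Sec. 4). This leads to our question.

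> *What is the smallest error that any method can guarantee from image–caption pairs and prompts, and must it include the residual dependence?*

**Contributions.** In Sec. 2 we define a projected version of the indirect predictor. In Sec. 3 we prove that it satisfies an oracle inequality against all linear probes (Theorem 1). One choice of probe recovers (1) with both constants halved, and other choices can remove the residual dependence entirely. Theorem 2 gives the exact minimax error and a converse to the oracle inequality. Theorems 3 and 4 carry the improvement to both estimation approaches of Mehta and Harchaoui, and Theorem 5 gives the minimax rate in the number of prompts. Sec. 4 works through an example.

The projection uses two further inputs: unlabeled evaluation images, and a tolerance for a mismatch that equals the square root of the prompt bias when images determine labels. Theorem 2 shows that some information about this mismatch is needed in general. Corollary 1 dispenses with the tolerance for noiseless tasks.

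**Related Work.** Oko et al. (2025) analyze ZSP under $X\perp Y\mid Z$, and Li et al. (2026) follow their framework. Yamane et al. (2021) study the same two-sample problem as mediated uncoupled learning. With unbiased prompts, they bound the error by the quantity $D_X$ below and prove a worst-case lower bound of half that size. Tosh et al. (2021) use both $D_X$ and its mirror image $D_Z$. All of these guarantees need the caption to be nearly sufficient for the label.

The identity we exploit is the moment equation of nonparametric instrumental regression (Newey and Powell, 2003), with the caption as instrument. Hall and Horowitz (2005) give minimax rates for that problem. The closest result we know there is by Bennett et al. (2023), who estimate the least-norm solution under an exact source condition. We bound the error to $\eta_\star$ itself, and assume neither that the equation holds exactly, nor that its solution is unique, nor a source condition.

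Several of our tools are classical. Projection onto the solutions of a noisy equation is the residual method for inverse problems (see Engl et al., 1996), and Grasmair et al. (2018) use multiscale constraints of this kind. The duality between moment constraints and regularized losses, with the accompanying oracle inequalities, comes from maximum entropy estimation (Dudík et al., 2007; Farnia and Tse, 2016). Quadrianto et al. (2009) use it to learn without individual labels. The upper bound in Theorem 2 is a relaxed Chebyshev center in the sense of Eldar et al. (2008). We show that the relaxation is exact for ZSP by a purification argument in the spirit of Dvoretzky et al. (1951). Mazzetto et al. (2022) characterize worst-case total risk for attribute-based zero-shot learning, whereas we measure error relative to the supervised predictor.

## 2 Theoretical Framework

**Prediction Setups.** Images, labels and captions lie in standard Borel spaces. Let $\mathcal C\subset\mathbb R^m$ be the convex hull of unit vectors $e_1,\dots,e_K$, and encode labels by a map $r$ with values in $\mathcal C$. The case $\mathcal C=[-1,1]$ is the bounded scalar setting of Mehta and Harchaoui, after rescaling. One-hot vectors give multi-class classification.

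There are three distributions: the evaluation distribution $P_{X,Y}$, the pre-training distribution $Q_{X,Z}$, and the prompt distribution $\rho_{Y,Z}$. As in their work, a *latent caption model* is any joint law $P$ of $(X,Y,Z)$ with marginal $P_{X,Y}$ and with $P_{Z|X}=Q_{Z|X}$. All such models have the same marginal $P_{X,Z}$.

We write $\|\cdot\|$ for the norm of $L^2(P_X;\mathbb R^m)$ or $L^2(P_Z;\mathbb R^m)$, according to the argument. The conditional mean operator and its adjoint are

$$
(\mathbf Mh)(x)=\mathbb E_Q[h(Z)\mid X=x],\qquad (\mathbf M^*\eta)(z)=\mathbb E_P[\eta(X)\mid Z=z].
$$

Fix a $\mathcal C$-valued version of $g_\rho(z)=\mathbb E_\rho[r(Y)\mid Z=z]$. The direct and indirect predictors are

$$
\eta_\star(x)=\mathbb E_P[r(Y)\mid X=x],\qquad \eta_\rho=\mathbf Mg_\rho .
$$

A task is *noiseless* if $r(Y)=\eta_\star(X)\in\{e_1,\dots,e_K\}$ almost surely.

**Two Prediction Paths.** Let $f(X,Z)=\mathbb E_P[r(Y)\mid X,Z]$ and $g_P(Z)=\mathbb E_P[r(Y)\mid Z]$. Define

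$$
D_\rho=\|g_\rho-g_P\|^2,\qquad D_X=\mathbb E_P|f-g_P(Z)|^2,\qquad D_Z=\mathbb E_P|f-\eta_\star(X)|^2 .
$$

The first is the prompt bias. The second measures what the image adds to the caption, and the third what the caption adds to the image. In (1), $I(X;Y|z)=\chi^2(P_{X,Y|z}\,\|\,P_{X|z}\otimes P_{Y|z})$, which we allow to be infinite.

If $D_\rho=D_X=0$, then $\eta_\star=\mathbf Mg_\rho$. This is the path behind (1). If instead $D_\rho=D_Z=0$, then $\mathbf M^*\eta_\star=g_\rho$. This second path is available under $Y\perp Z\mid X$, which Mehta and Harchaoui regard as the least favorable structure for ZSP. We measure its failure by the *mismatch*

$$
\Delta=\|\mathbf M^*\eta_\star-g_\rho\|.
$$

It does not depend on the choice of latent caption model. For a noiseless task, $\Delta^2=D_\rho$, however large the residual dependence is.

**Linear Probes.** We call $\mathbf Mh$ the *linear probe* with weights $h$, since $(\mathbf Mh)(x)$ is linear in the representation $Q_{Z|x}$ of the image. If $\mathbf M$ has singular system $(\sigma_i,\alpha_i,\beta_i)$, then $\mathbf Mh=\sum_i\sigma_i\,\mathbb E[h\beta_i]\,\alpha_i$ is a linear map applied to the encoder $(\alpha_i)$. The indirect predictor is the probe with $h=g_\rho$.

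Let $\Pi$ be the Euclidean projection onto $\mathcal C$, applied pointwise. We evaluate a score $u$ by

$$
\mathcal E(u)=\|u-\eta_\star\|^2-\|u-\Pi u\|^2,\qquad\text{so that}\qquad \|\Pi u-\eta_\star\|^2\le\mathcal E(u)\le\|u-\eta_\star\|^2 . \tag{2}
$$

This is the supervised excess risk for the loss $|u-r(y)|^2-|u-\Pi u|^2$. For labels $\pm1$ it is the modified Huber loss (Zhang, 2004), and for one-hot labels it is twice the sparsemax loss (Martins and Astudillo, 2016). It vanishes on examples classified with margin at least one. For $\theta\in[0,1]$ and $t\ge0$, the *regularized probe error* is

$$
\mathcal A_\theta(t)=\inf_{h\in L^2(P_Z;\mathbb R^m)}\big\{\mathcal E(\mathbf Mh)+2t\,\|h-\theta g_\rho\|\big\}.
$$

**The Projected Predictor.** Let $\mathcal B$ be the set of $\mathcal C$-valued functions in $L^2(P_X;\mathbb R^m)$. For a tolerance $\tau\ge\Delta$, define

$$
\mathcal S_\tau=\{\eta\in\mathcal B:\|\mathbf M^*\eta-g_\rho\|\le\tau\},\qquad \eta_{\tau,\theta}=\operatorname*{arg\,min}_{\eta\in\mathcal S_\tau}\|\eta-\theta\eta_\rho\|.
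$$

The set $\mathcal S_\tau$ is closed, convex and contains $\eta_\star$, so the minimizer exists and is unique. Given $(\tau,\theta)$, it depends only on $P_{X,Z}$ and $g_\rho$. The default is $\theta=1$. Other values are needed for exact minimaxity.

## 3 Generalization Guarantees for ZSP

**Prompt Bias and Residual Dependence.** The following strengthening of (1) is proved in Appx. B.

**Theorem 1.** *For every $\tau\ge\Delta$ and $\theta\in[0,1]$,*

$$
\|\eta_{\tau,\theta}-\eta_\star\|^2\le\mathcal A_\theta(\tau+\Delta)=\inf_h\Big\{\underbrace{\mathcal E(\mathbf Mh)}_{\text{supervised probe error}}+\underbrace{2(\tau+\Delta)\|h-\theta g_\rho\|}_{\text{cost of mismatch}}\Big\}. \tag{3}
$$

*Moreover, in every latent caption model and for every $t\ge0$,*

$$
\mathcal A_1(t)\le\|\eta_\rho-\eta_\star\|^2\le D_\rho+D_X\le D_\rho+\mathbb E[I(X;Y|Z)],\qquad \Delta\le\sqrt{D_\rho}+\sqrt{D_Z}. \tag{4}
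$$

The tolerance $\tau=2$ is always valid and gives $\eta_{2,1}=\eta_\rho$, so the theorem contains (1). For any valid tolerance, $\eta_{\tau,1}$ is at least as accurate as $\eta_\rho$.

The gain comes from the infimum in (3), as (4) uses only $h=g_\rho$. Suppose that a noiseless classification task is separated with margin one by a probe with $\|h-g_\rho\|\le L$. With $\tau=\sqrt{D_\rho}$, the error of $\eta_{\tau,1}$ is at most $4L\sqrt{D_\rho}$, and the residual dependence does not appear. The constants do not depend on the number of classes.

**The Exact Limit of ZSP.** Fix $P_{X,Z}$ and $\rho$, which is all that a method can observe even with unlimited data. Consider the tasks with mismatch at most $\tau$ on which the indirect predictor has squared error at most $\varepsilon^2$, and their minimax error:

$$
\mathcal T(\varepsilon,\tau)=\{\eta\in\mathcal S_\tau:\|\eta-\eta_\rho\|\le\varepsilon\},\qquad \mathcal V(\varepsilon,\tau)=\inf_{u\in L^2(P_X;\mathbb R^m)}\ \sup_{\eta\in\mathcal T(\varepsilon,\tau)}\|u-\eta\|^2 .
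$$

**Assumption 1.** $P_X$ has no atoms, $\mathbf M$ is compact, and each $e_k$ is a value of $r$.

Compactness holds whenever the mean square contingency $I(X;Z)=\chi^2(P_{X,Z}\|P_X\otimes P_Z)$ is finite. The last condition makes every $\eta\in\mathcal B$ the direct predictor of a task with $Y\perp Z\mid X$. For such a task,

$$
D_\rho=\Delta^2,\qquad D_\rho+D_X=\|\eta_\star-\eta_\rho\|^2+\big(\|g_\rho\|^2-\|\eta_\rho\|^2\big),
$$

and the term in parentheses is observable. Thus $(\tau,\varepsilon)$ amount to budgets on the prompt bias and on prompt bias plus residual dependence. Set

$$
V_\theta(\eta)=(1-\theta)\big(1-\|\eta\|^2\big)+\theta\big(\varepsilon^2-\|\eta-\eta_\rho\|^2\big).
$$

**Theorem 2.** *Let Assumption 1 hold, and suppose that some $\eta^\circ\in\mathcal B$ satisfies both inequalities defining $\mathcal T(\varepsilon,\tau)$ strictly. Then*

$$
\mathcal V(\varepsilon,\tau)=\max_{\eta\in\mathcal S_\tau}\min\big\{1-\|\eta\|^2,\ \varepsilon^2-\|\eta-\eta_\rho\|^2\big\}=\min_{\theta\in[0,1]}V_\theta(\eta_{\tau,\theta}). \tag{5}
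$$

*For any minimizing $\theta$, the predictor $\eta_{\tau,\theta}$ attains $\mathcal V(\varepsilon,\tau)$, and every task with $\eta_\star\in\mathcal T(\varepsilon,\tau)$ satisfies*

$$
\mathcal A_\theta(\tau-\Delta)\le\mathcal V(\varepsilon,\tau)-V_\theta(\eta_\star)\le\mathcal A_\theta(\tau+\Delta). \tag{6}
$$

Both the value (5) and the optimal $\theta$ can be found without labeled images. Since $V_\theta(\eta_\star)\ge0$, inequality (6) is a converse to Theorem 1. For every task in the class with $\Delta<\tau$, the bound (3) at this $\theta$ is at most $(\tau+\Delta)/(\tau-\Delta)$ times the minimax error.

The theorem also explains the role of the tolerance. If $\tau>2$ and $\varepsilon^2\le1-\|\eta_\rho\|^2$, then (5) equals $\varepsilon^2$. In this regime, with no information about the mismatch, the indirect predictor is already minimax.

**Corollary 1.** *Consider a noiseless task.*

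*(a) Let Assumption 1 hold and $D_\rho=0$. Take $\varepsilon\ge3$, so that the constraint involving $\varepsilon$ is void. Then for every $\tau>0$,*
$$
\mathcal V(\varepsilon,\tau)=\inf_h\{\mathcal E(\mathbf Mh)+2\tau\|h\|\},\qquad\text{and hence}\qquad\lim_{\tau\downarrow0}\mathcal V(\varepsilon,\tau)=\inf_h\mathcal E(\mathbf Mh).
$$

*(b) With no further assumption, any minimizer $\check\eta$ of $\|\mathbf M^*\eta-g_\rho\|$ over $\mathcal B$ satisfies*
$$
\|\check\eta-\eta_\star\|^2\le4\inf_h\big\{\mathcal E(\mathbf Mh)+4\sqrt{D_\rho}\,\|h\|\big\}.
$$

Part (a) answers our question for noiseless tasks. As the allowed prompt bias vanishes, the best guarantee available to a zero-shot method is exactly the error of the best supervised linear probe. The predictor in part (b) has no tuning parameter.

**Sample Complexity.** We now observe $M$ i.i.d. prompts $(Y_j,Z_j')\sim\rho$, independent of the pre-training data, on which we condition. Let $\hat\eta_\rho\in L^2(P_X;\mathbb R^m)$ be any estimator built from these two sources, such as those in Theorems 2 and 3 of Mehta and Harchaoui (2025). In both examples we project $\hat\eta_\rho$ onto an estimate of $\mathcal S_\tau$, and output $\Pi\hat\eta_\rho$ if that set is empty. The failure probability is $\delta\in(0,1]$. Proofs are in Appx. C.

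**Example 1: Conditional Mean Approach.** Let $\psi$ map captions into the unit ball of a separable Hilbert space $\mathcal G$. Pre-training returns an estimate $\widehat F$ of $F_\star(x)=\mathbb E_Q[\psi(Z)\mid X=x]$. We assume $\|\widehat F(x)\|_{\mathcal G}\le1$, as projecting onto the unit ball only reduces its error. Define

$$
\hat\mu=\frac1M\sum_{j=1}^M r(Y_j)\otimes\psi(Z_j'),\qquad \Delta_{\mathcal G}=\big\|\mathbb E_P[\eta_\star(X)\otimes\psi(Z)]-\mathbb E\hat\mu\big\|_{\rm HS}\le\Delta+\int|dP_Z-d\rho_Z| .
$$

For one-hot labels, $\hat\mu$ lists the averaged prompt embeddings of the classes, weighted by class frequency.

Draw unlabeled images $X_1',\dots,X_n'$ i.i.d. from $P_X$, independently of the other data. Write $\|\cdot\|_n$ and $\mathcal E_n$ for the norm and the functional (2) under their empirical measure. Let $\hat\eta$ solve the finite-dimensional convex program

$$
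\min_{\eta(X_i')\in\mathcal C}\|\eta-\hat\eta_\rho\|_n^2\quad\text{subject to}\quad\Big\|\frac1n\sum_{i=1}^n\eta(X_i')\otimes\widehat F(X_i')-\hat\mu\Big\|_{\rm HS}\le\tau. \tag{7}
$$

**Theorem 3.** *Suppose that*
$$
\tau\ge\Delta_{\mathcal G}+\|\widehat F-F_\star\|_{L^2(P_X;\mathcal G)}+\big(1+\sqrt{2\log(2/\delta)}\big)\big(n^{-1/2}+M^{-1/2}\big).
$$
*With probability at least $1-\delta$,*

$$
\|\hat\eta-\eta_\star\|_n^2\le\inf_{W\in{\rm HS}(\mathcal G,\mathbb R^m)}\big\{\mathcal E_n(\hat\eta_\rho+W\widehat F)+4\tau\|W\|_{\rm HS}\big\}. \tag{8}
$$

*If a fresh image is predicted by including it in (7) as $X_n'$, its expected squared error is at most $\mathbb E\inf_W\{\mathcal E(\hat\eta_\rho+W\widehat F)+4\tau\|W\|_{\rm HS}\}+4\delta$.*

Taking $W=0$ shows that, on this event, the correction does not increase the error. The conditional mean estimator of Mehta and Harchaoui is linear in the learned representation, so for it (8) competes with every linear probe on that representation.

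**Example 2: Information Density Approach.** Suppose that $\mathsf R=dP_{X,Z}/d(P_X\otimes P_Z)$ is square integrable, so that $\sum_i\sigma_i^2=1+I(X;Z)$. In this example we take $\rho_Z=P_Z$ and treat $P_X$ and $P_Z$ as known. Pre-training returns $\widehat{\mathsf R}$ with $\|\widehat{\mathsf R}-\mathsf R\|_{L^2(P_X\otimes P_Z)}\le\zeta$.

Let $\widehat{\mathbf M}$ be the integral operator with kernel $\widehat{\mathsf R}$. Let $\mathbf P_d$ project onto its first $d$ right singular functions, or onto all of them if there are fewer. For an absolute constant $c$, set $t_d^2=2c\,(d+\log(2/\delta))/M$. In Appx. C we construct estimates $\hat g_d$ from the prompts such that, with probability at least $1-\delta$,

$$
\|\hat g_d-\mathbf P_dg_\rho\|\le t_d\quad\text{for all }d\ge1. \tag{9}
$$

Let $\hat\eta$ be the projection of $\hat\eta_\rho$ onto

$$
\widehat{\mathcal S}=\{\eta\in\mathcal B:\|\mathbf P_d\widehat{\mathbf M}^*\eta-\hat g_d\|\le\tau+\zeta+t_d\ \text{ for all }d\ge1\}.
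$$

**Theorem 4.** *Let $\tau\ge\Delta$. With probability at least $1-\delta$, we have $\|\hat\eta-\eta_\star\|\le\|\hat\eta_\rho-\eta_\star\|$ and, simultaneously for all $d\ge1$, $L\ge0$ and $h$ with $\|h-g_\rho\|\le L$,*

$$
\|\hat\eta-\eta_\star\|^2\le\Big(\sqrt{\mathcal E(\mathbf Mh)}+\|\hat\eta_\rho-\eta_\rho\|+(\sigma_{d+1}+2\zeta)L\Big)^2+4(\tau+\zeta+t_d)L. \tag{10}
$$

The resulting dependence on $M$ is optimal.

**Theorem 5.** *Let $L\ge1$ and $J\ge4$. Consider all problems with labels $\pm1$, $Y\perp Z\mid X$, $\rho=P_{Y,Z}$ and $1+I(X;Z)\le J$, in which $\mathcal E(\mathbf Mh)=0$ for some $h$ with $\|h-g_\rho\|\le L$. For a learner given $P_{X,Z}$ and $M$ prompts, the minimax value of $\mathbb E\|\hat\eta-\eta_\star\|^2$ is, up to absolute constants,*
$$
\min\big\{1,\ L^{4/3}(J/M)^{1/3}\big\}.
$$
*The estimator of Theorem 4 attains this rate without knowing $L$. The lower bound already holds for noiseless tasks.*

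This class places no restriction on the residual dependence, yet its minimax error tends to zero.

## 4 Illustration

Let $(X,Z)$ be standard bivariate normal with correlation $\sigma\in(0,1)$. Let $r(Y)=\operatorname{sign}(X-\sigma)$ and $\rho=P_{Y,Z}$, so that $\Delta=0$. Writing $q=P(r(Y)=1\mid z)\in(0,1)$, we have

$$
I(X;Y|z)=q\Big(\frac1q-1\Big)+(1-q)\Big(\frac1{1-q}-1\Big)=1.
$$

**The Indirect Predictor.** With $\Phi$ the standard normal distribution function,

$$
\eta_\rho(x)=(\mathbf M\mathbf M^*\eta_\star)(x)=2\Phi\Big(\frac{\sigma^2x-\sigma}{\sqrt{1-\sigma^4}}\Big)-1 .
$$

Its sign is wrong for all $x\in(\sigma,1/\sigma)$. As $\sigma\to0$, its misclassification rate tends to $1/2$, despite unbiased prompts and unlimited data.

**The Projected Predictor.** For $s>0$, take $h(z)=s(z/\sigma-\sigma)$, so that $(\mathbf Mh)(x)=s(x-\sigma)$. Then $\mathcal E(\mathbf Mh)\le P(|X-\sigma|\le1/s)\le1/s$ and $\|h-g_\rho\|\le2s/\sigma+1$. Optimizing $s$ in (3) gives

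$$
\|\eta_{\tau,1}-\eta_\star\|^2\le4\sqrt{\tau/\sigma}+2\tau .
$$

At $\tau=0$ the direct predictor is recovered exactly, for every $\sigma$.

**One-Bit Captions.** Exact recovery does not require $\mathbf M^*$ to be injective. Replace the caption by $\operatorname{sign}(Z)$, so that $\mathbf M$ has rank two. The function $b(x)=\mathbb E[\operatorname{sign}(Z)\mid X=x]$ is strictly increasing. By dominated convergence, the probes $s(b(x)-b(\sigma))$ have $\mathcal E\to0$ as $s\to\infty$. Hence $\eta_{0,1}=\eta_\star$ here as well.

## 5 Conclusion

When images determine labels, the limit of ZSP is set by the error of a linear probe and by the prompt bias, and a projection attains that limit. The residual dependence bound corresponds to one particular probe. We have not determined the optimal dependence on the pre-training sample size, and we have not tested the projection on trained models. Both are natural next steps.

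# Appendix

## A Technical Background

We use two published results.

**Fact 1** (Sion, 1958). Let $A$ and $B$ be convex subsets of topological vector spaces, with $A$ compact. If $G:A\times B\to\mathbb R$ is convex and lower semicontinuous in its first argument, and concave and upper semicontinuous in its second, then $\min_A\sup_BG=\sup_B\min_AG$.

**Fact 2** (Lugosi and Mendelson, 2019). There is an absolute constant $c$ with the following property. For $\gamma\in(0,1)$ and $M\ge c\log(2/\gamma)$, there is an estimator of the mean of $M$ i.i.d. Euclidean vectors with unknown covariance $\Sigma$ whose squared error is at most $c(\operatorname{tr}\Sigma+\|\Sigma\|_{\rm op}\log(2/\gamma))/M$ with probability at least $1-\gamma$.

Recall also that if $\hat\eta$ is the projection of $u_0$ onto a closed convex set $\mathcal S$ in a Hilbert space, then

$$
\|\hat\eta-\eta\|^2\le\|\eta-u_0\|^2-\|\hat\eta-u_0\|^2\qquad\text{for all }\eta\in\mathcal S. \tag{11}
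$$

Taking $\mathcal S=\mathcal B$ gives the lower bound in (2). The next lemma holds with any probability measure in place of $P_X$.

**Lemma 1.** *Let $\mathcal S\subseteq\mathcal B$ be closed and convex with $\eta_\star\in\mathcal S$, and let $\hat\eta$ be the projection of $u_0$ onto $\mathcal S$. For every square-integrable $v$,*
$$
\|\hat\eta-\eta_\star\|^2\le\mathcal E(u_0+v)+2\langle\eta_\star-\hat\eta,v\rangle .
$$

*Proof.* Put $u=u_0+v$. Expanding squares gives, for every $\eta$,

$$
\|\eta_\star-u_0\|^2-\|\eta-u_0\|^2=\|\eta_\star-u\|^2-\|\eta-u\|^2+2\langle\eta_\star-\eta,v\rangle. \tag{12}
$$

Apply (11) with $\eta=\eta_\star$ and (12) with $\eta=\hat\eta$. Finally, $\|\hat\eta-u\|\ge\|\Pi u-u\|$ because $\hat\eta\in\mathcal B$. ∎

**Lemma 2.** *For all square-integrable $u$ and $v$, $\sqrt{\mathcal E(u+v)}\le\sqrt{\mathcal E(u)}+\|v\|$.*

*Proof.* The squared distance $s\mapsto|s-\Pi s|^2$ is convex, with gradient $2(s-\Pi s)$. Therefore
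$$
\mathcal E(u+v)\le\mathcal E(u)+2\langle\Pi u-\eta_\star,v\rangle+\|v\|^2 .
$$
By (2), $\|\Pi u-\eta_\star\|\le\sqrt{\mathcal E(u)}$. The Cauchy–Schwarz inequality gives the claim. ∎

**Lemma 3** (Purification). *If $P_X$ has no atoms, every $\eta\in\mathcal B$ is the weak limit of functions $\xi_n$ with values in $\{e_1,\dots,e_K\}$.*

*Proof.* By triangulating $\mathcal C$, write $\eta=\sum_kp_ke_k$ with measurable weights $p_k\ge0$ that sum to one. Partition the image space into cells $A_1,\dots,A_n$ of mass $1/n$, and draw independent uniform variables $U_1,\dots,U_n$ on $[0,1)$. For $x\in A_i$, set $\xi_n(x)=e_k$ when $\sum_{l<k}p_l(x)\le U_i<\sum_{l\le k}p_l(x)$. Then $\mathbb E\xi_n(x)=\eta(x)$.

For a fixed square-integrable $a$, the inner product $\langle\xi_n-\eta,a\rangle$ is a sum of $n$ independent centered terms. The $i$-th has absolute value at most $2\int_{A_i}|a|\,dP_X\le2n^{-1/2}\|a1_{A_i}\|$. Hence $\mathbb E\langle\xi_n-\eta,a\rangle^2\le4\|a\|^2/n$.

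Fix an orthonormal basis $(a_j)_{j\ge1}$. For each $n$, some realization of $\xi_n$ has $\sum_j2^{-j}\langle\xi_n-\eta,a_j\rangle^2\le4/n$. These realizations are bounded and converge to $\eta$ in each coordinate, so they converge weakly. ∎

## B Prompt Bias, Residual Dependence, and the Exact Limit

### B.1 Proof of Theorem 1

Apply Lemma 1 with $\mathcal S=\mathcal S_\tau$, $u_0=\theta\eta_\rho$ and $v=\mathbf M(h-\theta g_\rho)$, so that $u_0+v=\mathbf Mh$. Since $\|\mathbf M^*(\eta_\star-\eta_{\tau,\theta})\|\le\Delta+\tau$,
$$
\langle\eta_\star-\eta_{\tau,\theta},v\rangle\le(\tau+\Delta)\|h-\theta g_\rho\|.
$$
This proves (3).

The choice $h=g_\rho$ gives the first inequality in (4). Next, $\eta_\rho(X)-\eta_\star(X)=\mathbb E_P[g_\rho(Z)-f\mid X]$, and $f-g_P(Z)$ is orthogonal to all functions of $Z$. By Jensen's inequality,
$$
\|\eta_\rho-\eta_\star\|^2\le\mathbb E_P|g_\rho(Z)-f|^2=D_\rho+D_X .
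$$
Since $|r|\le1$, the Cauchy–Schwarz inequality gives
$$
|f(x,z)-g_P(z)|^2\le\Big(\int|dP_{Y|x,z}-dP_{Y|z}|\Big)^2\le\chi^2(P_{Y|x,z}\|P_{Y|z}).
$$
The right side averages to $\mathbb E[I(X;Y|Z)]$, which therefore bounds $D_X$.

Finally, $(\mathbf M^*\eta_\star-g_P)(Z)=\mathbb E_P[\eta_\star(X)-f\mid Z]$ has norm at most $\sqrt{D_Z}$. The triangle inequality gives the bound on $\Delta$. ∎

### B.2 Duality with Linear Probes

Expanding squares shows that

$$
V_\theta(\eta)=c_\theta-\|\eta-\theta\eta_\rho\|^2,\qquad c_\theta=1-\theta+\theta\varepsilon^2-\theta(1-\theta)\|\eta_\rho\|^2. \tag{13}
$$

In particular, $\eta_{\tau,\theta}$ maximizes $V_\theta$ over $\mathcal S_\tau$. The next lemma does not need Assumption 1.

**Lemma 4.** *For $\tau\ge\Delta$ and $\theta\in[0,1]$,*
$$
\mathcal A_\theta(\tau-\Delta)\le V_\theta(\eta_{\tau,\theta})-V_\theta(\eta_\star)\le\mathcal A_\theta(\tau+\Delta).
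$$

*Proof.* Let $u_0=\theta\eta_\rho$. For $\eta\in\mathcal B$ and $k\in L^2(P_Z;\mathbb R^m)$, define
$$
G(\eta,k)=\|\eta-u_0\|^2-2\langle\mathbf M^*\eta-g_\rho,k\rangle-2\tau\|k\|.
$$
The supremum over $k$ is $\|\eta-u_0\|^2$ if $\eta\in\mathcal S_\tau$, and is infinite otherwise. The set $\mathcal B$ is convex and weakly compact. The function $G$ is convex and weakly lower semicontinuous in $\eta$, and concave and norm continuous in $k$. By (13) and Fact 1,
$$
V_\theta(\eta_{\tau,\theta})-V_\theta(\eta_\star)=\inf_k\max_{\eta\in\mathcal B}\big\{\|\eta_\star-u_0\|^2-G(\eta,k)\big\}.
$$
Put $u=\mathbf M(\theta g_\rho+k)$. By (12) with $v=\mathbf Mk$, the expression in braces equals
$$
\|\eta_\star-u\|^2-\|\eta-u\|^2+2\langle\mathbf M^*\eta_\star-g_\rho,k\rangle+2\tau\|k\|.
$$
It is maximized at $\eta=\Pi u$, where its first two terms equal $\mathcal E(u)$. The inner product has absolute value at most $\Delta\|k\|$. Substituting $h=\theta g_\rho+k$ gives both inequalities. ∎

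### B.3 Proof of Theorem 2

**The two expressions in (5) agree.** Let $w=\sup_{\mathcal S_\tau}\min\{V_0,V_1\}$. Since $V_\theta$ is a convex combination of $V_0$ and $V_1$, we have $w\le V_\theta(\eta_{\tau,\theta})$ for all $\theta$.

The function $\varphi(\theta)=(V_1-V_0)(\eta_{\tau,\theta})$ is continuous, because projections are Lipschitz. Choose $\theta_*=0$ if $\varphi(0)\ge0$. Otherwise choose $\theta_*=1$ if $\varphi(1)\le0$. In the remaining case, choose a zero of $\varphi$. In each case, $\bar\eta=\eta_{\tau,\theta_*}$ satisfies
$$
V_{\theta_*}(\bar\eta)=\min\{V_0(\bar\eta),V_1(\bar\eta)\}\le w.
$$
Thus both expressions equal $w$ and are attained, and $\min\{V_0(\bar\eta),V_1(\bar\eta)\}=w$.

**Upper bound.** Let $\theta$ be any minimizer in (5). Every $\eta\in\mathcal T(\varepsilon,\tau)$ has $V_\theta(\eta)\ge0$. By (11) and (13),
$$
\|\eta_{\tau,\theta}-\eta\|^2\le V_\theta(\eta_{\tau,\theta})-V_\theta(\eta)\le w .
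$$

**Lower bound.** We may assume $w>0$. Set $s=(w/V_0(\bar\eta))^{1/2}\in(0,1]$. Take $\xi_n$ converging weakly to $\bar\eta$ from Lemma 3, and let
$$
\eta_n=\bar\eta+s(\xi_n-\bar\eta)\in\mathcal B.
$$
As $\|\xi_n\|=1$, we have $\|\xi_n-\bar\eta\|^2\to1-\|\bar\eta\|^2=V_0(\bar\eta)$. Weak convergence then gives, for every fixed $u$,

$$
\|\eta_n-u\|^2\to\|\bar\eta-u\|^2+w. \tag{14}
$$

For $u=\eta_\rho$ this limit is at most $\varepsilon^2$, because $w\le V_1(\bar\eta)$. Compactness gives $\mathbf M^*\eta_n\to\mathbf M^*\bar\eta$ in norm, so $\lim_n\|\mathbf M^*\eta_n-g_\rho\|\le\tau$.

Fix $t\in(0,1)$. By convexity of the norm and strict feasibility of $\eta^\circ$, the function $\eta_n'=(1-t)\eta_n+t\eta^\circ$ lies in $\mathcal T(\varepsilon,\tau)$ for all large $n$. For any predictor $u$, (14) gives
$$
\lim_n\|\eta_n'-u\|^2=(1-t)^2\lim_n\Big\|\eta_n-\frac{u-t\eta^\circ}{1-t}\Big\|^2\ge(1-t)^2w .
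$$
Letting $t\downarrow0$ proves $\mathcal V(\varepsilon,\tau)\ge w$. The sequence $\eta_n'$ does not depend on $u$, so Fatou's lemma extends this bound to randomized predictors.

This proves (5) and the optimality of $\eta_{\tau,\theta}$. Inequality (6) now follows from Lemma 4. ∎

### B.4 Proof of Corollary 1

A noiseless task has $V_0(\eta_\star)=0$ and $\Delta=\sqrt{D_\rho}$.

(a) For $\varepsilon\ge3$ we have $V_1\ge5>V_0$ on $\mathcal B$, so $\theta=0$ is a minimizer in (5). We may take $\eta^\circ=\eta_\star$. Then (6) with $\Delta=0$ gives $\mathcal V(\varepsilon,\tau)=\mathcal A_0(\tau)$. The limit follows by exchanging the infima over $\tau$ and $h$.

(b) A minimizer $\check\eta$ exists by weak compactness, and both $\check\eta$ and $\eta_\star$ lie in $\mathcal S_\Delta$. By (11) and Lemma 4, every $\eta\in\mathcal S_\Delta$ satisfies
$$
\|\eta-\eta_{\Delta,0}\|^2\le1-\|\eta_{\Delta,0}\|^2\le\mathcal A_0(2\Delta).
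$$
The triangle inequality gives $\|\check\eta-\eta_\star\|^2\le4\mathcal A_0(2\Delta)$. ∎

## C Sample Complexity

### C.1 Conditional Mean Approach: Proof of Theorem 3

Consider the average of $k$ i.i.d. vectors in the unit ball of a Hilbert space. Its distance to the mean has expectation at most $k^{-1/2}$, and changes by at most $2/k$ when one vector changes. By the bounded differences inequality, this distance is at most $(1+\sqrt{2\log(2/\delta)})k^{-1/2}$ with probability at least $1-\delta/2$.

Apply this to $\hat\mu$ and to $n^{-1}\sum_i\eta_\star(X_i')\otimes\widehat F(X_i')$. Since $\mathbb E_P[\eta_\star(X)\otimes\psi(Z)]=\mathbb E_P[\eta_\star(X)\otimes F_\star(X)]$, the means of these two averages differ by at most $\Delta_{\mathcal G}+\|\widehat F-F_\star\|_{L^2(P_X;\mathcal G)}$. Hence $\eta_\star$ is feasible for (7) with probability at least $1-\delta$.

On this event, apply Lemma 1 under the empirical measure, with $u_0=\hat\eta_\rho$ and $v=W\widehat F$. As $\eta_\star$ and $\hat\eta$ are both feasible,
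$$
\langle\eta_\star-\hat\eta,W\widehat F\rangle_n=\Big\langle W,\ \frac1n\sum_i(\eta_\star-\hat\eta)(X_i')\otimes\widehat F(X_i')\Big\rangle_{\rm HS}\le2\tau\|W\|_{\rm HS}.
$$
This proves (8).

The procedure is symmetric in the images, so its expected squared error at $X_n'$ equals $\mathbb E\|\hat\eta-\eta_\star\|_n^2$. This squared norm never exceeds $4$, and the right side of (8) is nonnegative. The failure event therefore adds at most $4\delta$ to the expectation of that side. Given the prompts, $\mathcal E_n(\hat\eta_\rho+W\widehat F)$ has mean $\mathcal E(\hat\eta_\rho+W\widehat F)$ for each $W$. Bounding the conditional expectation of the infimum by the infimum of the conditional expectations gives the last claim. ∎

### C.2 Information Density Approach: Proof of Theorem 4

**Estimating the prompt coefficients.** Let $\hat\beta_i$ be the right singular functions of $\widehat{\mathbf M}$. Since $\rho_Z=P_Z$, the coefficient vector of $\mathbf P_dg_\rho$ is the mean of $T=(r(Y)\hat\beta_i(Z))_{i\le d}$ under $\rho$. Orthonormality and $|r|\le1$ give $\mathbb E|T|^2\le d$ and
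$$
\mathbb E\langle a,T\rangle^2\le\mathbb E\Big|\sum_ia_i\hat\beta_i(Z)\Big|^2=|a|^2\qquad\text{for all }a=(a_i),\ a_i\in\mathbb R^m.
$$
So the covariance of $T$ has trace at most $d$ and operator norm at most one.

Let $\hat g_d$ be given by Fact 2 with $\gamma=2^{-d}\delta$. If $M<c\log(2/\gamma)$, take $\hat g_d=0$ instead, which suffices because then $t_d\ge1\ge\|g_\rho\|$. A union bound over $d$ proves (9).

**Completing the proof.** On the event (9),
$$
\|\mathbf P_d\widehat{\mathbf M}^*\eta_\star-\hat g_d\|\le\zeta+\Delta+t_d\quad\text{for all }d.
$$
Hence $\eta_\star$ lies in the closed convex set $\widehat{\mathcal S}$, and (11) gives the first claim.

Apply Lemma 1 with $u_0=\hat\eta_\rho$ and $v=\widehat{\mathbf M}\mathbf P_d(h-g_\rho)$. Since $\eta_\star$ and $\hat\eta$ both lie in $\widehat{\mathcal S}$,
$$
2\langle\eta_\star-\hat\eta,v\rangle\le4(\tau+\zeta+t_d)L.
$$
By Weyl's inequality, the $(d+1)$-th singular value of $\widehat{\mathbf M}$ is at most $\sigma_{d+1}+\zeta$. Thus $\|\widehat{\mathbf M}\mathbf P_d-\mathbf M\|_{\rm op}\le\sigma_{d+1}+2\zeta$, and
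$$
\|u_0+v-\mathbf Mh\|=\big\|\hat\eta_\rho-\eta_\rho+(\widehat{\mathbf M}\mathbf P_d-\mathbf M)(h-g_\rho)\big\|\le\|\hat\eta_\rho-\eta_\rho\|+(\sigma_{d+1}+2\zeta)L.
$$
Lemma 2 now bounds $\mathcal E(u_0+v)$ by the square in (10). ∎

### C.3 Minimax Rate: Proof of Theorem 5

Write $\kappa=L^{4/3}(J/M)^{1/3}$.

**Upper bound.** The squared error never exceeds $4$, so assume $\kappa\le1$. Apply Theorem 4 with $\widehat{\mathsf R}=\mathsf R$, $\tau=\zeta=0$, $\delta=1/M$, and
$$
\hat\eta_\rho=\frac1M\sum_jr(Y_j)\mathsf R(\cdot,Z_j').
$$
This estimator is unbiased for $\eta_\rho$, and $\mathbb E\|\hat\eta_\rho-\eta_\rho\|^2\le J/M\le\kappa^3\le\kappa$.

In (10), take $d=\lceil(L^2J^2M)^{1/3}\rceil$. Then $\sigma_{d+1}^2L^2\le JL^2/d\le\kappa$. Also $\log(2M)\lesssim M^{1/3}\le d$, so $t_dL\lesssim L\sqrt{d/M}\le\sqrt2\,\kappa$. The failure event contributes at most $4/M\le\kappa$. The expected squared error is therefore $O(\kappa)$. The choice of $d$ enters only the analysis, so the estimator does not use $L$.

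**Lower bound.** We use Assouad's method. Set
$$
p=\tfrac14\min\{1,\kappa\},\qquad \sigma=\sqrt p/L\le\tfrac12,\qquad d=\lfloor J/(4\sigma^2)\rfloor\ge J/(8\sigma^2).
$$
Images and captions both lie in $\{0\}\cup A$, where $A=\{1,\dots,d\}\times\{\pm1\}$. With probability $1-p$, let $X=Z=0$. Otherwise draw $X$ uniformly from $A$. In that case let $Z=X$ with probability $\sigma$, and let $Z$ be an independent uniform point of $A$ with probability $1-\sigma$.

The operator $\mathbf M$ is self-adjoint. It fixes the indicators of $\{0\}$ and $A$, and multiplies mean-zero functions supported on $A$ by $\sigma$. Hence
$$
1+I(X;Z)=2+(2d-1)\sigma^2\le J.
$$

For $\omega\in\{\pm1\}^d$, consider the noiseless task $\eta_\omega(0)=1$, $\eta_\omega(i,s)=s\omega_i$, with $\rho=P_{Y,Z}$. Then $g_\rho(0)=1$ and $g_\rho(i,s)=\sigma s\omega_i$. The weights $h(0)=1$, $h(i,s)=s\omega_i/\sigma$ satisfy $\mathbf Mh=\eta_\omega$ and $\|h-g_\rho\|\le\sqrt p/\sigma=L$. So all these tasks belong to the class, and they share the same $P_{X,Z}$.

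Flipping $\omega_i$ changes the conditional law of the label only for $Z\in\{(i,1),(i,-1)\}$, which has probability $p/d$. The Kullback–Leibler divergence between the two laws of the $M$ prompts is
$$
\frac{Mp}{d}\,\sigma\log\frac{1+\sigma}{1-\sigma}\le\frac{4Mp\sigma^2}{d}\le\frac{32Mp^3}{JL^4}\le\frac12 .
$$
By Pinsker's inequality, their total variation distance is at most $1/2$.

For any estimator, put $a_i=(\hat\eta(i,1)-\hat\eta(i,-1))/2$. By convexity,
$$
\|\hat\eta-\eta_\omega\|^2\ge\frac pd\sum_{i=1}^d(a_i-\omega_i)^2.
$$
We have $(a_i-1)^2+(a_i+1)^2\ge2$, and the two laws above share mass at least $1/2$. The average of $\mathbb E_\omega(a_i-\omega_i)^2$ over $\omega_i=\pm1$ is therefore at least $1/2$. Averaging over $\omega$ and summing over $i$, some task has expected squared error at least $p/2=\min\{1,\kappa\}/8$. ∎
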